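# Is Generation Sufficient for Efficient Perception?

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative approach to perception learns a decoder and then inverts it. For additive generators, the learned decoder is known to extend to unseen combinations of concepts. We ask whether it can also be *inverted* efficiently on those combinations. The answer depends on its *cancellation*: the largest ratio between the total squared change of the individual slot images and the squared change of their sum. We prove a sharp threshold. If the cancellation is at most 2, searching over two slots at a time inverts the generator in polynomial time from any initialization. For every bound above 2, inversion is NP-hard under randomized reductions. This holds for noiseless images, one-dimensional slots and constant bi-Lipschitz distortion, with every pixel depending on at most two slots. Offline training does not remove the obstacle. We construct such generators that are easy to invert in-domain, yet have no polynomial-size encoder that is correct out-of-domain unless factoring has polynomial-size circuits.

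## 1 Introduction

Perception can be carried out by an encoder that maps an image to its latent variables, or by inverting a decoder that maps latent variables to images. Brady et al. (2026) compare the two approaches for compositional generalization, the perception of scenes that combine familiar concepts in new ways. They show that the required inductive bias is simple for a decoder and far more complicated for an encoder. They therefore propose to learn a decoder and to invert it out-of-domain (OOD), either online by search or offline by training an encoder on replayed images.

This proposal moves part of the difficulty from learning to inference. General neural networks are hard to invert (Lei et al., 2019), but compositional generators are injective and are assembled from small slots, so one might expect them to be easy. This raises a question: *once a compositional generator has been identified exactly, when can its unseen images be perceived in polynomial time?*

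**Theoretical Analysis.** We measure how far changes in different slots can cancel in the image by a number $\chi(f)\ge1$ (Sec. 2). Inversion takes polynomial time when $\chi(f)\le2$ and is NP-hard under any weaker bound (Sec. 3). The algorithm is elementary. Our main result is the matching lower bound, which turns any search problem with unique solutions into a well-conditioned additive generator with $\chi(f)\le2+\varepsilon$.

**Consequences for Search and Replay.** The generator in this construction does not depend on the instance of the search problem, which enters only through the image. The same threshold therefore governs the existence of small encoders, however they are trained (Sec. 4).

## 2 Problem Setup

**Additive generators.** A latent vector $z=(z_1,\dots,z_K)$ consists of $K$ slots $z_k\in[0,1]^m$. It produces the image

$$f(z)=\sum_{k=1}^K f^k(z_k)\in\mathbb R^{d_x},$$

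where $f$ is a diffeomorphism onto its range. These are the generators of interaction degree $n=1$ in the class $\mathcal F_{\rm int}$ of Brady et al. (2025, 2026). We call $f$ *$\Lambda$-bi-Lipschitz* if

$$\Lambda^{-1}\|z-z'\|\le\|f(z)-f(z')\|\le\Lambda\|z-z'\|\qquad\text{for all }z,z'.$$

For $\eta>0$, let $\mathcal Z_{\rm ID}(\eta)$ be the set of latents in which at most one slot lies outside $[0,\eta]^m$. This in-domain set contains every value of every slot. It also determines $f$ everywhere, because

$$f(z)=f(0)+\sum_k\big(f(0,\dots,z_k,\dots,0)-f(0)\big).$$

**Cancellation.** We define the *cancellation* of $f$ as

$$\chi(f)=\sup_{z\ne z'}\frac{\sum_k\|f^k(z_k)-f^k(z'_k)\|^2}{\|f(z)-f(z')\|^2}. \tag{2.1}$$

This number is unchanged by permuting or reparameterizing the slots. A decoder that identifies $f$ up to these usual ambiguities thus has the same cancellation as $f$.

If slots act on disjoint pixels, which is the case $n=0$, then $\chi(f)=1$. If at least half of the squared norm of every change in a slot's image falls on pixels that no other slot affects, then $\chi(f)\le2$.

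**The inversion problem.** To obtain finite inputs, we take $m=1$ and let each $f^k$ be a $C^2$ piecewise polynomial curve with rational knots and coefficients. We call $f$ a *spline generator*. For $c\ge1$, the problem $\mathrm{Invert}(c)$ is the following.

- *Input:* a spline generator $f$, a rational image $x$, and integers $\Lambda$ and $1/\delta$ written in unary.
- *Promise:* $\chi(f)\le c$, the generator is $\Lambda$-bi-Lipschitz, and $x=f(z^*)$ for some $z^*$.
- *Output:* a latent $z$ with $\|z-z^*\|\le\delta$.

The promise makes the solution unique and stable, so any remaining difficulty is computational.

## 3 Theoretical Analysis

In this section we determine the complexity of inversion for every bound on the cancellation. Proofs are in Appendix A.

**Theorem 3.1.** *If $c\le2$, then $\mathrm{Invert}(c)$ has a deterministic polynomial-time algorithm. If $c>2$, it has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

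### 3.1 Cancellation at most 2

A step of *$j$-slot search* minimizes $\|x-f(z)\|$ over all latents that differ from the current one in at most $j$ slots.

**Lemma 3.2.** *Let $K\ge2$ and $x=f(z^*)+\xi$, and search within any compact product of slot domains that contains $z^*$. Suppose that either*

- *$\chi(f)<2$, $j=1$ and $\rho=1-(2-\chi(f))/K$, or*
- *$\chi(f)\le2$, $j=2$ and $\rho=1-2/(K(K-1))$.*

*Then, from every initialization, the iterates of $j$-slot search satisfy*

$$\|x-f(z^{(i)})\|\le\rho^{i/2}\,\|x-f(z^{(0)})\|+\frac{4\|\xi\|}{1-\rho}.$$

The one-slot statement extends to interacting slots (Remark A.1).

### 3.2 Cancellation above 2

Call a Boolean circuit $C(y,w)$ *unambiguous* if for each $y$ at most one $w$ satisfies $C(y,w)=1$. For example, $C$ may check that $w$ is the sorted prime factorization of $y$.

**Theorem 3.3.** *For every $\varepsilon>0$ there are an integer $\Lambda$ and a polynomial-time algorithm that turns any satisfiable unambiguous circuit $C$ into a spline generator $f$ with the following properties.*

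1. *We have $\chi(f)\le2+\varepsilon$. The generator is $\Lambda$-bi-Lipschitz, and each pixel depends on at most two slots.*
2. *Images of latents in $\mathcal Z_{\rm ID}(1/\Lambda)$ can be inverted in polynomial time.*
3. *Whenever $C(y,w)=1$, there is an OOD latent $z^y$ for which each of the following can be computed in polynomial time, given $C$:*
   - *(a) the image $f(z^y+s)$, from $y$ and any rational $s$ with $\|s\|_\infty\le1/\Lambda$;*
   - *(b) the witness $w$, from any $z$ with $\|z-z^y\|\le\sqrt K/\Lambda$;*
   - *(c) the latent $z^y$, from $(y,w)$.*

The constant $\Lambda$ does not grow with the circuit. By (b), it is hard even to reach a small constant mean squared error per slot. By (a), the hard latents fill a box of constant side length. The generator extends to an embedding of $\mathbb R^K$, so it belongs to $\mathcal F_{\rm int}$ for every $n\ge1$.

**Origin of the constant 2.** In the construction, each slot passes through finitely many *labels*, which describe small pieces of a probabilistically checkable proof (PCP). Shared pixels display disagreements between slots. Private pixels display an encoding of $y$. A correct proof has no disagreements, so its image depends only on $y$.

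Now compare two labelings with the same private pixels. Each supplies half of the numerator in (2.1), and a labeling's half disappears from the image when its labels agree with one another. If only one of the two labelings is consistent, the ratio is about 2. The main work is to show that, up to a small error, they cannot both be consistent on the slots where they differ. This must hold for all pairs of labelings and all weightings of the slots (Lemma A.7).

**Takeaways.** Additivity and good conditioning do not make inversion tractable. Two-slot search succeeds under the weakest cancellation bound under which any efficient method can, assuming $\mathrm{NP}\ne\mathrm{RP}$.

## 4 Search and Replay

**Search.** The lower bound in Theorem 3.1 covers every polynomial-time procedure. This includes gradient-based search started from an efficiently trained encoder. Below the threshold, Lemma 3.2 needs no learned initialization, although it minimizes globally over the one or two slots being updated.

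**Replay.** Theorem 3.1 leaves open whether a long offline computation could produce a small encoder for each fixed generator. We model an encoder as a Boolean circuit, which covers neural networks evaluated at finite precision. It is *accurate* on $f(z)$ if its output lies within $\sqrt K/\Lambda$ of $z$.

**Corollary 4.1.** *For fixed $\Lambda$, every $\Lambda$-bi-Lipschitz spline generator with $\chi(f)\le2$ has a polynomial-size encoder that is accurate on all its images.*

*For every $\varepsilon>0$ there is a sequence of generators, constructible in polynomial time and satisfying properties 1 and 2 of Theorem 3.3, for which the following holds. If the generators have polynomial-size encoders that are accurate on all OOD images, then factoring has polynomial-size circuits.*

By property 3(c), labeled hard images can be sampled by multiplying random primes. An encoder that is accurate on some fraction of them factors the same fraction of the products. If factoring is hard on average for circuits, then even training on this test distribution cannot succeed.

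The lower bound also applies to encoders that recover the slots only up to permutation and reparameterization. Each coordinate of $z^y$ takes one of constantly many values. As long as the encoder's output distinguishes these values, a lookup table for each slot undoes the reparameterization.

## 5 Related Work

**Compositional generators.** Lachapelle et al. (2023) and Brady et al. (2025) give conditions under which structured decoders are identifiable and extrapolate. Wiedemer et al. (2024) extend an encoder to OOD images by training it on recombined slots. Brady et al. (2026) analyze the structure of inverse generators and evaluate search and replay empirically. These works do not bound the cost of inversion.

**Hardness of inversion.** Lei et al. (2019) and Keles and Hegde (2023) prove hardness results for ReLU networks without a conditioning promise. The work closest to Corollary 4.1 is that of Pareek and Risteski (2021). They construct small encoders for smooth bi-Lipschitz generators whose image and latent dimensions agree. They also use one-way permutations to exclude small encoders for a highly non-injective generator. Our lower bound holds for generators that are both bi-Lipschitz and additive, and it meets an algorithm at an exact constant.

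**Recovery on manifolds.** Projected gradient methods recover structured signals when the restricted isometry constant is below $1/3$, that is, when the upper and lower isometry bounds have ratio below 2 (Garg and Khandekar, 2009; Shah and Chandrasekaran, 2011). Hegde and Baraniuk (2012) treat sums of two incoherent manifolds. Lemma 3.2 is a relative of these results that needs only a one-sided bound and includes the endpoint. Çivril (2017) uses PCPs to prove hardness of sparse approximation under coherence bounds, and asks for barriers in terms of isometry constants. Inequality (A.4) gives such a barrier, at ratio $2+\varepsilon$, for products of curves in place of sparse vectors.

**Probabilistically checkable proofs.** Our proof uses several established ideas.

- Low-degree extensions, tensor tests and the bundling of queries along curves come from the proof of the PCP theorem (Arora et al., 1998).
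- The composition follows Dinur and Harsha (2013), who build on Moshkovitz and Raz (2010).
- Amireddy et al. (2025) showed that a constant-degree inner encoding makes one composition sufficient.
- Strong canonical PCPs, which have one valid proof per witness, are constructed by Dinur et al. (2019) and Paradise (2020).
- Projecting onto the subspace of consistent labelings appears in geometric hardness results (Guruswami et al., 2016).

What we add is an estimate for *pairs* of arbitrary labelings, with the optimal constant $1/2$, and its transfer to smooth generators.

## 6 Discussion

**Limitations.** The threshold concerns the worst case, and particular generators with large cancellation may be easy to invert. Our hard latents can be sampled efficiently, but their slots are strongly dependent. We prove no hardness for independently sampled slots, where the threshold may be higher. The constant $\Lambda$ and the exponent of the reduction grow quickly as $\varepsilon\to0$. Finally, exhaustive search within a slot is exponential in the slot dimension.

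**Conclusion.** Additivity lets a decoder render combinations it has never seen. Perceiving those combinations efficiently requires a further condition on how slots interfere. In terms of cancellation, the exact condition is $\chi\le2$, for both online search and offline encoders.

## Appendix A: Proofs

Section A.1 analyzes the search algorithm. Sections A.2–A.4 construct slots with finitely many labels, and Section A.5 bounds their cancellation. Section A.6 passes to smooth generators and completes the proofs. Random choices from finite sets are uniform.

### A.1 Slot-wise search

**The key relation.** For vectors $\Delta_1,\dots,\Delta_K$ and a random $j$-element set $T\subseteq[K]$, expanding the square gives

$$\mathbb E\Big\|\sum_{k\notin T}\Delta_k\Big\|^2=\frac{(K-j)(K-j-1)}{K(K-1)}\Big\|\sum_k\Delta_k\Big\|^2+\frac{(K-j)j}{K(K-1)}\sum_k\|\Delta_k\|^2. \tag{A.1}$$

*Proof of Lemma 3.2.* At the current latent $z$, put $\Delta_k=f^k(z_k^*)-f^k(z_k)$. In both cases of the lemma, (2.1) bounds the right side of (A.1) by $\rho\|f(z^*)-f(z)\|^2$. Replacing the slots in $T$ by their true values is an allowed step. The next iterate $z^+$ therefore satisfies

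$$\|x-f(z^+)\|\le\|\xi\|+\sqrt\rho\,\|f(z^*)-f(z)\|\le2\|\xi\|+\sqrt\rho\,\|x-f(z)\|.$$

Iterate this bound and use $1-\sqrt\rho\ge(1-\rho)/2$. ∎

**Remark A.1.** For a non-additive $f$, put $\Delta=f(z')-f(z)$, and let $\Delta_k$ be the change in $f(z)$ when only $z_k$ is replaced by $z'_k$. Define $\chi(f)$ as the supremum of

$$\frac{\sum_k\|\Delta_k\|^2+2\langle\Delta,\Delta-\sum_k\Delta_k\rangle}{\|\Delta\|^2}.$$

This agrees with (2.1) for additive $f$. Expanding gives $\frac1K\sum_k\|\Delta-\Delta_k\|^2\le(1-\frac{2-\chi(f)}K)\|\Delta\|^2$, so the one-slot proof applies unchanged.

### A.2 Tests with one valid polynomial per message

A *source* of size $s$ is a Boolean circuit with $s$ wires that recognizes a set $W$ of *messages*. For each $w\in W$ it also outputs bit strings $\operatorname{tag}_w(i)$ of a fixed constant length, indexed by a set $I$ with $|I|\le s$.

A *$(d,t)$-test* for a source, over a prime field $\mathbb F=\mathbb F_q$, consists of:

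- distinct polynomials $P_w$, for $w\in W$, of total degree at most $d$ in $\mu\ge2$ variables;
- a verifier that, given $i\in I$ and a random seed, reads a polynomial nonadaptively at $t$ points and then either rejects or accepts with a tag.

On $P_w$, the verifier must always accept with $\operatorname{tag}_w(i)$. For each $i$, it must accept any other polynomial of degree at most $d$ with probability at most $3d/q$.

**Lemma A.2.** *Every source has the following tests, over any prime field with $q>d$. Seed lengths count field elements.*

*(a) A test with $d,t=O(\log^2s)$, for which $\mu$ and the seed length are $O(\log s/\log\log s)$.*

*(b) For each fixed integer $c\ge1$, a test with $d,t=O(1)$, for which $\mu$ and the seed length are $O(s^{2/c})$.*

*The verifier and the values of $P_w$ are computable in time polynomial in $s$ and $q^\mu$. For a fixed index and seed, the verifier's output is computed from its answers by a circuit of size $\operatorname{poly}(t,\log q)$.*

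*Proof.* Write the source with NAND gates, and let $o$ be its accepting wire. We choose a set $\Theta$ of triples of wires such that the solutions over $\mathbb F$ of

$$X_o=1,\qquad X_{u_1}X_{u_2}+X_{u_3}-1=0\quad\text{for }(u_1,u_2,u_3)\in\Theta \tag{A.2}$$

are exactly the wire values of messages. Each gate contributes one triple. For each input $u$, a new wire $u'$ with triples $(u,u,u')$ and $(u,o,u')$ forces $X_u\in\{0,1\}$. Dummy gates let us increase the number of wires freely. We also write $\Theta$ for the indicator of this set.

In each case we give a tuple of polynomials, and polynomial identities whose solutions correspond bijectively to the solutions of (A.2). A tuple $(G_1,\dots,G_J)$ is stored as the single polynomial

$$P(\xi_0,\xi)=\sum_{j=1}^J\ell_j(\xi_0)\,G_j(\xi^{(j)}). \tag{A.3}$$

Here $\ell_j$ is the Lagrange basis for the nodes $1,\dots,J$, and $\xi^{(j)}$ is the initial segment of $\xi$ of the appropriate length. Given an arbitrary $P$, the verifier defines $G_j=P(j,\cdot\,,0)$ and adds (A.3) to the identities.

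The verifier checks every identity at a random point and reads the wires that carry the tag. All identities will have degree at most $3d$, so soundness follows from the Schwartz–Zippel lemma.

*(a)* Let $h=\lceil\log_2s\rceil$ and $c=\lceil\log s/\log h\rceil$. Index the wires by $H^c$, where $H\subset\mathbb F$ has $h$ elements. Let $\mathcal I_jG$ be the polynomial of degree below $h$ in variable $j$ that agrees with $G$ whenever this variable lies in $H$. This operation does not increase total degree, and each value of $\mathcal I_jG$ is a known linear combination of $h$ values of $G$. Let $\widehat\Theta$ be the extension of $\Theta$ with individual degrees below $h$.

The tuple consists of $A$ in $c$ variables and $G_1,\dots,G_{3c}$ in $3c$ variables. With the abbreviation

$$G_0(u_1,u_2,u_3)=\widehat\Theta(u_1,u_2,u_3)\big(A(u_1)A(u_2)+A(u_3)-1\big),$$

the identities are

$$A(o)=1,\qquad\mathcal I_jA=A\ \ (j\le c),\qquad G_j=\mathcal I_jG_{j-1}\ \ (1\le j\le3c),\qquad G_{3c}=0.$$

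The middle two families determine the whole tuple from $X=A|_{H^c}$. The last identity then says that $G_0$ vanishes on $H^{3c}$. We can take $d=8ch$, $t=O(ch)$ and $\mu=3c+1$. One random point of $\mathbb F^\mu$ serves for all the identities.

*(b)* Let $h=\lceil s^{1/c}\rceil$, and index the wires by $[h]^c$. For an array $D$ indexed by $[h]^e$, let $\widetilde D$ be the multilinear form on $(\mathbb F^h)^e$ with coefficients $D$.

The tuple consists of $A$ on $(\mathbb F^h)^c$ and $B$ on $(\mathbb F^{h\times h})^{3c}$. We first require both to be linear in each block, using identities of the form

$$G(\dots,\xi+\lambda\xi',\dots)=G(\dots,\xi,\dots)+\lambda G(\dots,\xi',\dots).$$

Then $A=\widetilde X$ for a unique $X$, and each wire is a value of $A$. Put $D_{u_1u_2u_3}=X_{u_1}X_{u_2}+X_{u_3}-1$. If $\mathbf 1$ denotes the form of the all-ones array, then

$$\widetilde D(\xi,\xi',\xi'')=A(\xi)A(\xi')\mathbf 1(\xi'')+\mathbf 1(\xi)\mathbf 1(\xi')\big(A(\xi'')-\mathbf 1(\xi'')\big).$$

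The verifier evaluates $\widetilde D$ by this formula. The remaining identities are $X_o=1$ and

$$B(\xi_1\zeta_1^\top,\dots,\xi_{3c}\zeta_{3c}^\top)=\widetilde D(\xi)\,\widetilde\Theta(\zeta),\qquad B(\operatorname{diag}\xi_1,\dots,\operatorname{diag}\xi_{3c})=0.$$

The first determines $B$, whose coefficients must be the products $D_u\Theta_{u'}$. The second then says that $D_u\Theta_u=0$ for every triple $u$. We can take $d=4c$ and $\mu=3ch^2+1$, with constantly many queries. ∎

### A.3 Local encodings

We use the following low-degree test.

**Theorem A.3** (Harsha et al., 2024, Theorem 1.5). *There is an absolute constant $c_0>0$ with the following property. Let $F:\mathbb F_q^\mu\to\mathbb F_q$, and assign to each line a univariate polynomial of degree at most $d$. Suppose that, at a random point of a random line, this polynomial agrees with $F$ with probability at least $\varepsilon_1$, where $\varepsilon_1>\varepsilon_0>(d/q)^{c_0}$. Then some polynomial of degree at most $d$ agrees with $F$ on at least an $\varepsilon_1-\varepsilon_0$ fraction of $\mathbb F_q^\mu$.*

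Its list form follows by a standard resampling argument.

**Lemma A.4.** *Let $\theta\in(0,1)$, and let $q/d$ be sufficiently large in terms of $\theta$. Every $F:\mathbb F_q^\mu\to\mathbb F_q$ has a list $\mathcal Q$ of at most $8/\theta$ polynomials of degree at most $d$ with the following property. For every assignment of polynomials $a_{\mathsf l}$ of degree at most $d$ to the lines $\mathsf l$,*

$$\Pr_{\mathsf l,\;p\in\mathsf l}\big[a_{\mathsf l}(p)=F(p)\notin\{P(p):P\in\mathcal Q\}\big]\le\theta.$$

*Proof.* Let $\mathcal Q$ contain all polynomials whose agreement with $F$ is at least $\theta/4$. Two of them agree on at most a $d/q$ fraction of the points, so inclusion–exclusion gives $|\mathcal Q|\le8/\theta$.

Resample $F$ independently at every point where it agrees with a member of $\mathcal Q$. There are at most $q^{(d+1)^\mu}\le q^{\theta q^\mu/8}$ polynomials of degree at most $d$. Each matches at least $\theta q^\mu/4$ of the new values with probability at most $2^{q^\mu}q^{-\theta q^\mu/4}$. For large $q$, there is thus an outcome $F'$ in which none does.

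Every polynomial matches fewer than $\theta q^\mu/4$ of the unchanged values. Its agreement with $F'$ is therefore below $\theta/2$. If the claimed bound failed, $F'$ would contradict Theorem A.3 with $\varepsilon_1=\theta$ and $\varepsilon_0=\theta/2$. ∎

**The encoding of a test.** A *view* $v$ consists of an index $i$, a seed, and two vectors $\zeta,\zeta'\in\mathbb F^\mu$. Let $c_v$ be the curve of degree below $t$ whose values at $1,\dots,t$ are the verifier's queries. A *probe* is a pair $\omega=(\sigma,\tau)$ in $\Omega=(\mathbb F\setminus[t])\times\mathbb F$. A view and a probe select the point

$$p(v,\omega)=c_v(\sigma)+(\zeta+\tau\zeta')\prod_{j=1}^t(\sigma-j).$$

A *label* of $v$ is a polynomial $a(\sigma,\tau)$, of degree at most $dt$ in $\sigma$ and at most $d$ in $\tau$, such that the verifier accepts the answers $a(1,0),\dots,a(t,0)$. The verifier's output is the *tag* of the label. Each message $w$ has the *canonical label* $P_w(p(v,\cdot))$, whose tag is $\operatorname{tag}_w(i)$.

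**Lemma A.5.** *Let $\ell\in\mathbb N$ and $\theta,\gamma\in(0,1)$, and put $L(\ell,\theta)=\lceil64\ell^2/\theta^2\rceil$. If $q/(dt)$ is sufficiently large in terms of $\ell,\theta,\gamma$, then the encoding has the following properties.*

*(E1) Distinct labels of a view agree on at most a $\gamma$ fraction of the probes.*

*(E2) For a random view and probe, the point $p=p(v,\omega)$ is uniform. Every real function $h$ on views satisfies*

$$\mathbb E_p\big(\mathbb E[h(v)\mid p]\big)^2\le(\mathbb Eh)^2+\gamma\,\mathbb Eh^2.$$

*(E3) Let $S(p)\subseteq\mathbb F$ be sets of size at most $\ell$. Call a label $a$ of $v$ heavy if $a(\omega)\in S(p(v,\omega))$ for at least a $\theta$ fraction of the probes. There is a list of at most $L(\ell,\theta)$ messages such that, outside a $\theta$ fraction of the views, every heavy label is the canonical label of a message on the list.*

The list size does not depend on $\gamma$, $d$ or $t$. This lets us choose those parameters afterwards.

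*Proof.* Distinct labels agree on at most a fraction $dt/(q-t)+d/q$ of the probes, which gives (E1).

For a random view, two probes with different $\tau$ select independent uniform points. Hence the operator that averages a function on points over the probes of a view has squared norm at most $1/q$ on mean-zero functions. The same holds for its adjoint, which gives (E2).

For (E3), choose functions $F_1,\dots,F_\ell$ with $S(p)\subseteq\{F_1(p),\dots,F_\ell(p)\}$. Apply Lemma A.4 to each with parameter $\theta^2/(8\ell)$. The union $\mathcal Q$ of the resulting lists has size at most $L=L(\ell,\theta)$.

Let $\beta$ be the fraction of views having a heavy label that is not the restriction of any member of $\mathcal Q$. Choose one such label $a_v$ for each of these views, and put $a_v=0$ for all other views. By the distance bound above, each chosen label satisfies

$$a_v(\omega)\in S(p)\setminus\{P(p):P\in\mathcal Q\},\qquad p=p(v,\omega),$$

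on at least a $\theta/2$ fraction of the probes.

Conditioned on $\zeta'\ne0$, the map $\tau\mapsto p(v,(\sigma,\tau))$ parameterizes a uniformly random line. The function $a_v(\sigma,\cdot)$ is a polynomial of degree at most $d$ on that line, chosen independently of $\tau$. Lemma A.4 applies to such randomized assignments by averaging. It gives $\beta\theta/2\le\theta^2/8+q^{-\mu}$, and hence $\beta\le\theta/2$.

Finally, at most a fraction $3Ld/q\le\theta/2$ of the views accept some member of $\mathcal Q$ that is not of the form $P_w$. The list $\{w:P_w\in\mathcal Q\}$ therefore satisfies (E3). ∎

### A.4 Construction of the slots

Fix a large integer $r$. From now on, implied constants may depend on $r$. Choose, in this order,

$$L'=L(2r,1/r),\qquad\ell=r^3L'^2,\qquad\theta=\frac1{r^2L'},\qquad L=L(\ell,\theta),\qquad\gamma=2^{-b}\le\frac1{r^3L^2L'^2},$$

where $b$ is an integer.

**An error-correcting code.** Pad $y$ and $w$ with zeros to a common length $N$. We use a code $\operatorname{Enc}$ of polynomial length over the alphabet $\{0,1\}^{b+1}$. Its distinct words agree in at most a $\gamma$ fraction of the positions, and a $1/8$ fraction of errors can be corrected in polynomial time.

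To obtain it, take the full-length Reed–Solomon code of dimension $N$ over a binary field of size between $2N/\gamma$ and $4N/\gamma$. Replace each symbol by its images under all $\mathbb F_2$-linear maps to $\{0,1\}^{b+1}$. Each stage contributes at most $\gamma/2$ to the agreement. Decoding each block by exhaustive search leaves at most a third of the blocks wrong, and Reed–Solomon decoding corrects these.

**The outer encoding.** The outer source has the messages $(y,w)$ with $C(y,w)=1$. Its tag at position $i$ is $(\operatorname{Enc}(y)_i,\operatorname{Enc}(w)_i)$, and we call the first component *public*. Since $C$ is unambiguous, distinct messages have the same public tag at no more than a $\gamma$ fraction of the positions.

Let $s$ be the size of this source. Apply Lemma A.2(a), and then Lemma A.5 with parameters $(\ell,\theta,\gamma)$, over a field $\mathbb F$ of size $O(\log^4s)$. There are polynomially many outer views.

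**The inner encodings.** Let $\kappa$ range over all $\mathbb F_2$-linear maps from the binary representations of elements of $\mathbb F$ to $\{0,1\}^b$. A random such *hash* identifies two distinct elements with probability $\gamma$.

For each outer view $v$, define an inner source whose messages are the labels $\alpha$ of $v$, each written in one fixed binary form. Its indices are the pairs $(\omega,\kappa)$. The tag at such an index is

$$\big(\kappa(\alpha(\omega)),\ \text{the outer tag of }\alpha\big).$$

We call the first component the *link*. The *public tag* of an inner label is the public part of the second component.

By Lemma A.2, the inner sources can be padded to a common size $s'=(\log s)^{O(1)}$. Choose a constant $c$ with $(s')^{2/c}=O(\log s)$. Apply Lemma A.2(b), and then Lemma A.5 with parameters $(2r,1/r,\gamma)$, over a field $\mathbb F'$ of constant size. Each inner encoding has polynomially many views. Its probe set $\Omega'$ and its label sets have constant size.

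**Slots and their labels.** A *slot* is a tuple

$$k=\big(\kappa;\ (v_1,\omega_1,\nu_1),\dots,(v_r,\omega_r,\nu_r)\big),\qquad p(v_1,\omega_1)=\dots=p(v_r,\omega_r),$$

where $\nu_l$ is a view with index $(\omega_l,\kappa)$ in the inner encoding of $v_l$. We call $e=(k,l)$ a *part* of the slot, and say that it *belongs to* $v_l$.

By (E2), a uniform slot is obtained as follows. Choose $\kappa$ and a point $p$ independently. Then choose $r$ independent pairs $(v_l,\omega_l)$ that select $p$, and finally choose the $\nu_l$. In particular, every inner view of every outer view occurs in equally many parts.

A *label of the slot* consists of one inner label for each part, such that all $r$ links are equal. Its public tag is the tuple of the $r$ public tags. The number $K$ of slots is polynomial, and each slot has fewer than $Q$ labels for a constant $Q$. All slots and their labels can be listed in polynomial time. The outer labels are never listed.

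Each message $(y,w)$ defines a *canonical labeling* of the slots. For a part belonging to $v$, take the canonical outer label of $v$, and then the canonical inner label of that. The links agree, because all of them equal $\kappa(P_{(y,w)}(p))$.

### A.5 Cancellation between labelings

An *incidence* is a pair $(e,\omega')$ of a part and an inner probe. Its *site* is the pair $(v,p')$, where $e$ belongs to $v$ and $p'$ is the selected inner point. By (E2), all sites have the same number $n_0$ of incidences.

We consider arrays $u$ with entries $u(e,\omega')\in\mathbb R^{\mathbb F'}$ and norm

$$\|u\|^2=\sum_e\mathbb E_{\omega'}\|u(e,\omega')\|^2.$$

Let $\Pi$ replace each entry by the average of all entries at its site. This is an orthogonal projection.

For an inner label $a$ of a part $e$, let $U_{e,a}$ be the array supported on $e$ whose entry at $\omega'$ is the standard basis vector indexed by $a(\omega')$. It has norm 1. For a label $a$ of a slot $k$, let $U_{k,a}$ be the sum of these arrays over the $r$ parts.

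A canonical labeling $(a_k)$ gives the same value to all incidences at a site. Hence $(\mathrm{Id}-\Pi)\sum_kU_{k,a_k}=0$.

**Lemma A.6.** *Suppose that $\|u(e,\omega')\|\le\lambda_e$ for every incidence.*

*(a) If, for every $v$, the weights $\lambda_e$ vanish outside a $\beta$ fraction of the parts belonging to $v$, then $\|\Pi u\|^2\le(\beta+\gamma)\sum_e\lambda_e^2$.*

*(b) If the weights are constant within each slot and vanish outside a $\beta$ fraction of the slots, then $\|\Pi u\|^2\le(\beta+2\gamma+1/r)\sum_e\lambda_e^2$.*

*Proof.* Let $\bar\lambda_v$ be the mean weight of the parts belonging to $v$. Apply the triangle inequality at each site. Then apply the inner (E2) to the function that assigns to each inner view the mean weight of its parts. This gives

$$\frac{\|\Pi u\|^2}{rK}\le\mathbb E_v\bar\lambda_v^2+\gamma\,\mathbb E_e\lambda_e^2.$$

In case (a), Cauchy–Schwarz gives $\mathbb E_v\bar\lambda_v^2\le\beta\,\mathbb E_e\lambda_e^2$.

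In case (b), regard $\lambda$ as a function on slots. The map $\lambda\mapsto\bar\lambda$ is adjoint to $h\mapsto\frac1r\sum_lh(v_l)$. If $h$ has mean zero, conditional independence given $p$ and the outer (E2) yield

$$\mathbb E\Big(\frac1r\sum_lh(v_l)\Big)^2\le\frac1r\mathbb Eh^2+\mathbb E_p\big(\mathbb E[h(v)\mid p]\big)^2\le\Big(\frac1r+\gamma\Big)\mathbb Eh^2.$$

Thus $\mathbb E\bar\lambda^2\le(\mathbb E\lambda)^2+(1/r+\gamma)\mathbb E\lambda^2$. It remains to use $(\mathbb E\lambda)^2\le\beta\,\mathbb E\lambda^2$. ∎

We now prove the main estimate.

**Lemma A.7.** *Let $(a_k)$ and $(b_k)$ be arbitrary labelings of the slots. Let $\lambda_k\ge0$, with $\lambda_k=0$ whenever the public tags of $a_k$ and $b_k$ differ. Then $u=\sum_k\lambda_k(U_{k,a_k}-U_{k,b_k})$ satisfies*

$$\|\Pi u\|\le c_r\|u\|,\qquad\text{where}\quad c_r^2=\frac{(1+12r^{-1/2})^2}{2(1-1/r)}\longrightarrow\frac12\quad\text{as }r\to\infty.$$

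*Proof.* For a part $e$ of slot $k$, write $\lambda_e=\lambda_k$, and let $a_e$ and $b_e$ be its two inner labels. Let $E$ be the set of parts with $\lambda_e>0$ and $a_e\ne b_e$, and put $M=\sum_{e\in E}\lambda_e^2$. The array $u$ is supported on $E$, and (E1) gives

$$\|u\|^2\ge2(1-\gamma)M.$$

It therefore suffices to prove $\|\Pi u\|\le(1+12r^{-1/2})\sqrt M$.

**Step 1: Inner lists.** Let $S(v,p')$ contain every value that one of the two labelings takes on at least a $1/r$ fraction of the incidences at the site $(v,p')$. This set has at most $2r$ elements. For each $v$, the inner (E3) gives a list $\mathcal L_v$ of at most $L'$ outer labels.

Call an inner view *exceptional* if (E3) excludes it, or if its index gives the same link to two distinct members of $\mathcal L_v$. Two distinct outer labels receive the same link with probability at most $2\gamma$. For each $v$, the exceptional views therefore form a fraction of at most $1/r+\gamma L'^2\le2/r$.

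Call a part $e\in E$ *contested* if its view is not exceptional and both $a_e$ and $b_e$ are heavy. In that case they are the canonical labels of two distinct members of $\mathcal L_v$, so their links differ. All parts of a slot label share one link. Consequently, *if a slot has a contested part, then all $r$ of its parts lie in $E$.*

**Step 2: The outer list.** Write $\mathcal L_v(\omega)=\{\alpha(\omega):\alpha\in\mathcal L_v\}$. Let $S^{\rm out}(p)$ contain the values that lie in $\mathcal L_v(\omega)$ with probability at least $L'/\ell$, for a random pair $(v,\omega)$ selecting $p$. This set has at most $\ell$ elements. The outer (E3) gives a list $\mathcal L$ of at most $L$ messages.

Call a slot with common point $p$ *good* if it satisfies the five conditions below. The last column bounds the probability that a random slot violates the condition.

| | Condition | Bound |
|---|---|---|
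| G1 | No $v_l$ is excluded by the outer (E3). | $r\theta$ |
| G2 | The hash $\kappa$ is injective on $\bigcup_l\mathcal L_{v_l}(\omega_l)$. | $(rL')^2\gamma$ |
| G3 | Distinct messages in $\mathcal L$ have distinct public tags at the index of each $v_l$. | $rL^2\gamma$ |
| G4 | For $l\ne l'$, we have $\mathcal L_{v_l}(\omega_l)\cap\mathcal L_{v_{l'}}(\omega_{l'})\subseteq S^{\rm out}(p)$. | $r^2L'^2/\ell$ |
| G5 | Every $\alpha\in\mathcal L_{v_l}$ with $\alpha(\omega_l)\in S^{\rm out}(p)$ is heavy for $S^{\rm out}$. | $rL'\theta$ |

The first three bounds are union bounds. For G4, condition on $p$ and $(v_l,\omega_l)$. Each of the at most $L'$ values in $\mathcal L_{v_l}(\omega_l)\setminus S^{\rm out}(p)$ then occurs at $l'$ with probability below $L'/\ell$. For G5, condition on $v_l$ and use the definition of a heavy label. Each bound is at most $1/r$, so at most a $5/r$ fraction of the slots fail to be good.

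**Step 3: A good slot has at most one contested part.** Suppose that parts $l\ne l'$ of a good slot $k$ are contested. Let $\alpha_l$ and $\alpha_{l'}$ be the list members that give these two parts of $a_k$. Their links agree, so G2 gives $\alpha_l(\omega_l)=\alpha_{l'}(\omega_{l'})$. By G4 and G5, the label $\alpha_l$ is heavy. By G1, it is the canonical label of a message in $\mathcal L$.

The same argument applies to $b_k$. The two messages are distinct, because $a_k$ and $b_k$ differ in part $l$. By G3, the public tags of $a_k$ and $b_k$ differ. This contradicts $\lambda_k>0$.

**Step 4: Summing the contributions.** We partition $E$ into four sets $E_0,\dots,E_3$ and write $u_j$ for the restriction of $u$ to $E_j$.

Let $E_0$ contain the parts in which at least one label is not heavy. Mark one such label in each of these parts. The unmarked terms of $u_0$ are supported on different parts, so their sum has norm at most $\sqrt M$.

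Next consider the marked terms that come from the labeling $a$. Their entries with values in $S$ have total squared norm at most $M/r$, because these labels are not heavy. A value outside $S$ occurs on fewer than $n_0/r$ incidences of its site. Cauchy–Schwarz, applied to each site and value, thus bounds the squared norm of the projection of the other entries by $M/r$. The same two bounds hold for the marked terms from $b$. Hence

$$\|\Pi u_0\|\le(1+4r^{-1/2})\sqrt M.$$

Let $E_1$ contain the remaining parts with exceptional views. Entries of $u$ have norm at most $\sqrt2\lambda_e$, so Lemma A.6(a) gives $\|\Pi u_1\|^2\le6M/r$.

Let $E_2$ contain the contested parts of slots that are not good. Apply Lemma A.6(b) with weight $\sqrt2\lambda_k$ on every part of each slot that meets $E_2$. By Step 1, all these parts lie in $E$. Thus $\|\Pi u_2\|^2\le16M/r$.

Let $E_3$ contain the contested parts of good slots. By Steps 1 and 3, a slot that meets $E_3$ contributes $r\lambda_k^2$ to $M$ and at most $2\lambda_k^2$ to $\|u_3\|^2$. Thus $\|u_3\|^2\le2M/r$.

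The claim follows because $4+\sqrt6+4+\sqrt2<12$. ∎

### A.6 From labels to generators

*Proof of Theorem 3.3.*

**Step 1: The slot curves.** Number the labels of slot $k$ as $1,\dots,Q_k$, where $1\le Q_k<Q$. We work on $[0,Q]^K$ and rescale to the unit cube at the end.

Fix a $C^2$ rational spline $\phi:\mathbb R\to[0,1]$ that vanishes outside $(-\frac12,\frac12)$ and equals 1 exactly on $[-\frac14,\frac14]$. Put $\psi_k(t)=1-\sum_a\phi(t-a)$, and define

$$Y^k(t)=\sum_a\phi(t-a)\,U_{k,a},\qquad T^k(t)=r\sum_a\phi(t-a)\,\mathbf e_{\operatorname{pub}(a)},$$

$$B^k(t)=\Big(\psi_k(t),\ \ t\,\psi_k(t),\ \ \sum_a(t-a)\phi(t-a)\Big).$$

Here $\mathbf e_{\operatorname{pub}(a)}$ is the standard basis vector indexed by the public tag of $a$. At most one term of each sum is nonzero.

The curve $F^k=(Y^k,T^k,B^k)$ is a proper injective immersion of $\mathbb R$. Indeed, where $\psi_k\ne0$, the parameter $t$ is the ratio of the second coordinate of $B^k$ to the first. Where $\psi_k=0$, the array $Y^k$ determines the label $a$, and the third coordinate of $B^k$ equals $t-a$ and has derivative 1. Properness holds because $\psi_k(t)=1$ for large $|t|$.

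For fixed $r$, these curves fall into finitely many isometry types. A type is determined by the public tags and by the inner products of the $U_{k,a}$, which are multiples of $1/|\Omega'|$ in $[0,r]$. The curves are therefore bi-Lipschitz on $[0,Q]$ with a constant that depends only on $r$.

**Step 2: The generator.** Put $Y(z)=\sum_kY^k(z_k)$ and

$$f(z)=\Big((\mathrm{Id}-\Pi)Y(z),\ \ \big(T^k(z_k)\big)_k,\ \ \big(B^k(z_k)\big)_k\Big).$$

This map is additive. Each coordinate of the last two blocks is a pixel that depends on one slot.

We represent the first block by pixels as follows. For each site, each value in $\mathbb F'$ and each unordered pair of incidences at that site, take the difference of the two corresponding coordinates of $Y$. Divide it by $n_1=n_0|\Omega'|$ and repeat it $n_1$ times. The identity

$$\sum_{i<j}(u_i-u_j)^2=n_0\sum_i(u_i-\bar u)^2$$

shows that this representation is isometric. Its coefficients are rational, and each pixel depends on at most two slots.

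**Step 3: Cancellation.** Fix $z,z'\in\mathbb R^K$, and put

$$u=Y(z)-Y(z'),\qquad\tau_k=T^k(z_k)-T^k(z'_k),\qquad D=\sum_k\|F^k(z_k)-F^k(z_k')\|^2.$$

The $Y^k$ have disjoint supports, so

$$\|u\|^2+\|\tau\|^2\le D,\qquad\|f(z)-f(z')\|^2=D-\|\Pi u\|^2.$$

Write $Y^k(z_k)=\phi_kU_{k,a_k}$ and $Y^k(z'_k)=\phi'_kU_{k,b_k}$, choosing a label arbitrarily when its coefficient is zero. Set $\lambda_k=\phi_k'$ if the two public tags agree, and $\lambda_k=0$ otherwise. Let $u^\circ=\sum_k\lambda_k(U_{k,a_k}-U_{k,b_k})$.

If the public tags agree, then the restriction of $u-u^\circ$ to slot $k$ has norm $\sqrt r\,|\phi_k-\phi_k'|$, while $\|\tau_k\|=r|\phi_k-\phi'_k|$. If they differ, it has norm at most $\sqrt r(\phi_k+\phi_k')$, while $\|\tau_k\|=r(\phi_k^2+\phi_k'^2)^{1/2}$. Together these give $\|u-u^\circ\|\le\sqrt{2/r}\,\|\tau\|$.

For $r$ large enough that $c_r\le1$, Lemma A.7 and Cauchy–Schwarz yield

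$$\|\Pi u\|^2\le\big(c_r\|u\|+2\|u-u^\circ\|\big)^2\le(c_r^2+8/r)\,D.$$

Choose $r$ so that $1-c_r^2-8/r\ge1/(2+\varepsilon)$. Then

$$\frac D{2+\varepsilon}\le\|f(z)-f(z')\|^2\le D. \tag{A.4}$$

Since $\mathrm{Id}-\Pi$ is a contraction, the numerator of (2.1) is at most $D$. Thus $\chi(f)\le2+\varepsilon$. Together with Step 1, (A.4) also shows that $f$ is a proper embedding of $\mathbb R^K$, with a constant bi-Lipschitz bound on the cube.

Choose $\Lambda\ge10Q$ large enough to bound the bi-Lipschitz constant after rescaling. This proves property 1.

**Step 4: Easy and hard images.** Before rescaling, all but at most one coordinate of an in-domain latent lie in $[0,\frac12]$, where $\psi_k=1$. Every coordinate with $\psi_k\ne0$ can be read from $B^k$. If one coordinate remains, then $B^k$ gives its offset from a label, and we try its fewer than $Q$ labels. This proves property 2.

If $C(y,w)=1$, let $z^y$ be the canonical labeling of $(y,w)$. It is computable in polynomial time, which gives 3(c). All its coordinates are at least 1, so it is out-of-domain.

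Consider $z^y+s$ with $\|s\|_\infty\le\frac14$. The first block of the image vanishes, and $B^k=(0,0,s_k)$. The vectors $T^k$ depend only on $\operatorname{Enc}(y)$. This gives 3(a).

Finally, suppose that $\|z-z^y\|\le\sqrt K/10$ before rescaling. Rounding recovers all but at most $K/25$ of the labels. Each correct label contains $\operatorname{Enc}(w)_i$, where $i$ is the index of the slot's first outer view. This index is uniformly distributed over the slots. A majority vote for each $i$ is therefore wrong on at most a $2/25<1/8$ fraction of the positions. Decoding yields $w$, which gives 3(b). ∎

*Proof of Theorem 3.1.* Let $c\le2$. For $K=1$, a grid search suffices. For $K\ge2$, run two-slot search on a product grid of spacing $\eta$. Some grid point has an image within $\Lambda\eta\sqrt K$ of $x$. Using this point as the true latent in Lemma 3.2, we obtain

$$\|z^{(i)}-z^*\|\le\Lambda\|x-f(z^{(i)})\|\le\Lambda^2\sqrt K\,\big(e^{-i/K^2}+2K^2\eta\big).$$

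This is at most $\delta$ for polynomially large $i$ and $1/\eta$. Each step uses $O(K^2/\eta^2)$ exact rational evaluations of $f$.

Now let $c>2$, and suppose that $\mathrm{Invert}(c)$ has a randomized polynomial-time algorithm. Valiant and Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. For the resulting formula, let $C(y,w)=1$ exactly when $y=0$ and $w$ is a satisfying assignment.

Run the construction of Theorem 3.3 with $\varepsilon=c-2$. Invert the image from property 3(a), with $y=0$ and $s=0$, to accuracy $1/\Lambda$. Then decode $w$ by property 3(b) and check it. Stop the whole procedure if it exceeds its polynomial time bound. It succeeds with constant probability on uniquely satisfiable formulas and never accepts an unsatisfiable one. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

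*Proof of Corollary 4.1.* If $\chi(f)\le2$, hard-wire $f$ into the algorithm above and convert it into a circuit. The rounding of the input image is covered by the noise term in Lemma 3.2.

For the lower bound, let $C_N(y,w)$ check that $w$ is the sorted prime factorization of the $N$-bit integer $y$, written in a fixed format. These circuits are unambiguous. They can be constructed in polynomial time because primality is in P (Agrawal et al., 2004). Apply Theorem 3.3 to them. Composing the map $y\mapsto f(z^y)$, an accurate encoder, and the decoding procedure of property 3(b) gives a polynomial-size circuit that factors $y$. ∎
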